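# Disturbance Estimation of Legged Robots: A Sharp Payload–Fault Threshold for Predefined Convergence in Fully Actuated Stance

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a disturbance estimate is fed back, a payload or a weakened actuator makes the disturbance depend on the estimate. We determine when the dynamic-gain observer of Li et al. retains its predefined convergence under both effects. We assume fixed contacts, a fully actuated stance, least-squares torque allocation, a stabilizing nominal controller, and a gain that starts large and grows slowly relative to its square. Let the payload enlarge the inertia by a factor of at most $\rho$, let the possibly nonlinear actuator characteristics have slopes in $[\lambda,1]$, and let $\kappa$ bound the condition number of the inertia relative to the allocation. The error decays as the reciprocal of the gain if

$$\frac{\rho-1}{\rho+1}\cdot\frac{1-\lambda}{1+\lambda}<\frac{2\sqrt\kappa}{1+\kappa},$$

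whatever the number of joints. Under the reverse strict inequality, a two-legged robot with one weak leg and one point load is unstable at high gain. We also obtain the exact threshold of a given robot with one faulty joint, and determine the form that the gain matrix and allocation must have to tolerate all payloads and faults.

## I. Introduction

Legged robots carry unknown loads, and their actuators lose torque. A common remedy is to collect these effects into a lumped disturbance, estimate it with an observer [1], and cancel the estimate [2]. The lumped disturbance is often analyzed as an exogenous or slowly varying signal [3]. However, the force on a payload depends on the acceleration, and the torque lost in an actuator depends on the command. Both change as fast as the estimate does.

Li, Cai, Zuo, Zhu and Ding [4] proposed an observer with an increasing gain $a(t)$. They proved that its error is $O(1/a(t))$, assuming that the motion, the disturbance and its derivative are bounded. They tested it with a 4.5 kg load in simulation and, separately, with one knee torque halved on hardware. This suggests a question: *does the convergence survive when the two tests are run together?*

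Inertia mismatch alone can be treated by passivity arguments [5]. For a general uncertain input gain matrix, the standard sufficient conditions are sector bounds [6], norm bounds [7] and, for the related integral loops, contraction [8]. Weaker conditions postulate a Lyapunov matrix that depends on the uncertainty [9], and robust D-stability also has a Lyapunov-type characterization [10]. These do not say how much load can be combined with how much torque loss. In matrix theory, products of three or more positive definite matrices are known to admit eigenvalues in the left half-plane [11], [12]. The closest sharp result we know is Strang's two-parameter criterion for the positivity of a Jordan product [13], which corresponds to a limiting case of our threshold.

In this study, we answer the question for a fully actuated stance with fixed contacts and a sufficiently large initial gain. The contributions are as follows.

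(1) We give a closed-form threshold that is independent of the dimension and sharp over the class of robots considered. It covers nonlinear faults, and boundedness of the motion is part of the conclusion. Either test alone is always tolerated. Together, an arbitrarily light load and an arbitrarily small torque loss can destabilize a sufficiently narrow stance. No norm, sector or contraction test in a fixed metric reaches the threshold when $\kappa>1$.

(2) For a given robot with one faulty joint, we give the exact threshold over all inertia increments of a given relative size.

(3) We show that a matrix-valued version of the gain tolerates all payloads and faults. Within this observer family, its form and that of the allocation are forced, up to the choice of nonnegative diagonal weights.

Section II formulates the problem. Section III contains the observer and the theorems. Section IV constructs the extremal robot and compares conditions, and Section V concludes.

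## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\|v\|_P^2=v^\top Pv$. The conjugate transpose is $v^{\mathsf H}$. Symmetric matrices are ordered as quadratic forms. For $P_1,P_2>0$, $\kappa(P_1,P_2)$ is the ratio of the largest to the smallest eigenvalue of $P_2^{-1}P_1$. It is unchanged if the two matrices are exchanged or both inverted. $D^+$ is the upper right Dini derivative. Constants denoted by $C$ or implicit in $O(\cdot)$ do not depend on time, the gain or the solution.

### B. Problem formulation

The observer uses the model

$$M_0(q)\ddot q+h_0(q,\dot q)=S^\top\tau+J^\top F+d,\tag{1}$$

where $M_0>0$ is the nominal inertia, $h_0$ contains the Coriolis and gravity terms, $S$ selects the actuated joints, $\tau\in\mathbb R^n$ is the commanded torque, and $J^\top F$ is the contact force. As in [4], $q$, $\dot q$, $\tau$ and $J^\top F$ are available. The actual robot obeys

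$$M(q)\ddot q+h(q,\dot q)=S^\top\phi(\tau)+J^\top F+d_e(t),\tag{2}$$

where $M$, $h$, the external force $d_e$ and the actuator characteristic $\phi(\tau)=(\phi_i(\tau_i))_{i=1}^n$ are unknown. Equation (1) defines the lumped disturbance $d$. Its estimate is $\hat d$, and $\tilde d=\hat d-d$.

**Assumption 2.1.** The contacts are fixed bilateral constraints. Thus $q=\psi(y)$ with $y\in\mathbb R^m$, where $N=\partial\psi/\partial y$ has rank $m$ and $JN=0$. The functions $\psi,M_0,M,h_0,h$ are smooth, and $d_e$ is $C^1$ and bounded with bounded derivative. A compact working set $\mathcal X$ for $x=(y,\dot y)$ is given. On its set of postures $\mathcal Y$, the matrix $B=N^\top S^\top$ has rank $m$ and no zero column.

The reduced inertias are $H_0=N^\top M_0N$ and $H=N^\top MN$.

**Assumption 2.2.** Each $\phi_i$ is $C^1$. For some $\rho\ge1$ and $0<\lambda\le1$,

$$H_0\le H\le\rho H_0\ \text{ on }\mathcal Y,\qquad \lambda\le\phi_i'\le1\ \text{ on }\mathbb R.$$

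Any increment $\Delta\ge0$ of $H_0$ comes from the increment $M_0NH_0^{-1}\Delta H_0^{-1}N^\top M_0$ of $M_0$, so we specify payloads through $H$. We write

$$\delta=\frac{\rho-1}{\rho+1},\qquad \epsilon=\frac{1-\lambda}{1+\lambda}.\tag{3}$$

The estimate is cancelled by least squares with a constant diagonal weight $W>0$:

$$\tau=\tau_0(t,x)-B^\#N^\top\hat d,\qquad B^\#=WB^\top Q^{-1},\qquad Q=BWB^\top.\tag{4}$$

Multiplying (1) and (2) by $N^\top$ gives

$$H_0\ddot y+\bar h_0=B\tau_0-N^\top\tilde d,\qquad H\ddot y+\bar h=B\phi(\tau)+N^\top d_e,\tag{5}$$

where $\bar h_0=N^\top(M_0\dot N\dot y+h_0)$ and $\bar h=N^\top(M\dot N\dot y+h)$.

**Assumption 2.3.** On $[t_0,\infty)\times\mathcal X$, $\tau_0$ is $C^1$ and bounded with bounded first derivatives. There are $c_0>0$ and a $C^1$ function $V_0(t,x)\ge0$ with bounded $\partial V_0/\partial x$ such that $V_0\ge1$ on $\partial\mathcal X$ and $\dot V_0\le-c_0V_0$ along the nominal loop $H_0\ddot y+\bar h_0=B\tau_0$.

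By (5), while $x\in\mathcal X$ the actual motion satisfies

$$\dot V_0\le-c_0V_0+C\|\tilde d\|.\tag{6}$$

A *gain* is a positive nondecreasing $C^1$ function $a$ on $[t_0,\infty)$.

**Definition 2.1.** The closed loop has *predefined convergence* if there are $\sigma_*,K>0$, and for each $R>0$ a number $a_*$, with the following property. Let $a(t_0)\ge a_*$ and $\dot a\le\frac12\sigma_*a^2$. Then every solution starting in $\mathcal X$ with $V_0\le\frac12$ and $\|\tilde d\|\le R$ exists for all $t\ge t_0$, remains in $\mathcal X$, and satisfies

$$\|\tilde d(t)\|\le\frac{K}{a(t)}\big(a(t_0)\|\tilde d(t_0)\|+1\big).\tag{7}$$

**Remark 2.1.** The gains $a=\alpha(\mu)$ of [4] satisfy $\dot a\le\frac12\sigma a^2$. If $a(t_0)>0$, a large constant multiple of such a gain meets Definition 2.1, so the rates designed in [4] remain available. By (6), $V_0\to0$ when $a\to\infty$. The number $a_*$ may depend on the actual robot and the bounds on $d_e$.

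A *standing task* is one in which $\tau_0$, $d_e$ and $V_0$ do not depend on $t$, and $V_0$ has a single zero $x_e$ in $\mathcal X$. Then $x_e=(y_e,0)$ is an equilibrium of the nominal loop.

**Definition 2.2.** A standing task is *unstable at high gain* if there are $a^*,\varrho,\gamma>0$ with the following property. For every gain with $\sup a>a^*$, there are solutions starting arbitrarily near $(x,\tilde d)=(x_e,0)$ that either leave the ball $\|x-x_e\|\le\varrho$ or eventually satisfy $\|\tilde d(t)\|\ge c\exp(\gamma\int_{t_0}^ta)$ for some $c>0$.

**Remark 2.2.** The two properties exclude each other. For a large constant gain and initial data near $(x_e,0)$, (7) and (6) would keep $\tilde d$ bounded and $x$ in the ball.

**Objective:** Find the boundary between these two behaviors.

## III. Observer Design and Convergence Analysis

We first state the observer. We then reduce the closed loop to a frozen system and find when that system is stable.

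### A. Disturbance Observer Design

For a smooth invertible $m\times m$ matrix $\Gamma(y)$, let

$$\Theta=I+NH_0^{-1}(\Gamma H_0^{-1}-I)N^\top M_0,$$

and define

$$\begin{aligned}\hat d&=M_0\hat D,\qquad \hat D=\xi+a\Theta\dot q,\\ \dot\xi&=-(\dot a\Theta+a\dot\Theta)\dot q-a\Theta\big[M_0^{-1}(S^\top\tau+J^\top F-h_0)+\hat D\big].\end{aligned}\tag{8}$$

The choice $\Gamma=H_0$ gives $\Theta=I$, which is exactly the observer of [4]. Other choices appear only in Theorem 3.3.

### B. Stability and Convergence Analysis

By (1) and (8), $\dot{\hat D}=-a\Theta M_0^{-1}\tilde d$. Hence

$$\dot{\hat d}=-a\big[\tilde d+M_0NH_0^{-1}(\Gamma H_0^{-1}-I)N^\top\tilde d\big]+\dot M_0M_0^{-1}\hat d.\tag{9}$$

Put $w=N^\top\hat d$. By (5), $N^\top\tilde d=0$ exactly when

$$B\phi(\tau_0-B^\#w)=HH_0^{-1}(B\tau_0-\bar h_0)+\bar h-N^\top d_e.\tag{10}$$

The map $w\mapsto-B\phi(\tau_0-B^\#w)$ has Jacobian $B\Lambda B^\#$, where $\Lambda=\operatorname{diag}(\phi_i')$. Moreover,

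$$\lambda Q^{-1}\le Q^{-1}B\Lambda B^\#=Q^{-1}B\Lambda WB^\top Q^{-1}\le Q^{-1}.\tag{11}$$

The map is therefore strongly monotone in the $Q^{-1}$ inner product, and (10) has a unique, bounded solution $w^*(t,x)$ for $x\in\mathcal X$. By the implicit function theorem, $w^*$ is $C^1$ with bounded first derivatives.

Subtracting (2) from (1) gives

$$d=(M_0-M)\ddot q+h_0-h+S^\top(\phi(\tau)-\tau)+d_e.$$

With (4) and the second equation in (5), this is a $C^1$ function $d(t,x,w)$ with bounded $\partial d/\partial w$. Set

$$d^*=d(t,x,w^*),\qquad \tau^*=\tau_0-B^\#w^*,\qquad \zeta=\hat d-d^*,\qquad z=N^\top\zeta.$$

Since $N^\top d^*=w^*$, we have $z=w-w^*$. Therefore $\tilde d=\zeta+O(\|z\|)$, and by (5),

$$N^\top\tilde d=H_0H^{-1}f(z),\qquad f(z)=B\big[\phi(\tau^*)-\phi(\tau^*-B^\#z)\big].\tag{12}$$

By (11), $\|z\|\le C\|f(z)\|\le C\|\tilde d\|$. Thus

$$C^{-1}\|\zeta\|\le\|\tilde d\|\le C\|\zeta\|.\tag{13}$$

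By (5), $\dot x$, $\dot d^*$ and $\dot\tau^*$ are $O(1+\|\zeta\|)$. So (9) gives the error dynamics

$$\begin{aligned}\dot z&=-a\Gamma H^{-1}f(z)+O(1+\|\zeta\|),\\ \dot\zeta&=-a\zeta+O(a\|z\|)+O(1+\|\zeta\|).\end{aligned}\tag{14}$$

Holding $y$ and $\tau^*$ fixed gives the *frozen system*

$$\frac{dZ}{ds}=-Gf(Z),\qquad G=\Gamma H^{-1}.\tag{15}$$

For a linear fault $\phi(\tau)=\Lambda\tau$, it is $dZ/ds=-AZ$ with

$$A=\Gamma H^{-1}B\Lambda B^\#.\tag{16}$$

The first lemma adapts standard converse Lyapunov and Chetaev arguments [14] to a dynamic gain.

**Lemma 3.1.** Let Assumptions 2.1–2.3 hold.

(i) Suppose there are $K_1,\beta>0$ such that, for all $y\in\mathcal Y$ and $\tau^*\in\mathbb R^n$, all solutions of (15) satisfy

$$\|Z(s)\|\le K_1e^{-2\beta s}\|Z(0)\|.\tag{17}$$

Then the closed loop has predefined convergence.

(ii) A standing task with a linear fault is unstable at high gain if $A(y_e)$ has an eigenvalue with negative real part.

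**Proof:** (i) Define $V(y,\tau^*,z)=\sup_{s\ge0}e^{\beta s}\|Z(s)\|$, where $Z(0)=z$. Then $\|z\|\le V\le K_1\|z\|$, and $V$ decays at least as $e^{-\beta s}$ along (15). By (17), the supremum may be restricted to $s\le\beta^{-1}\ln K_1$.

The field in (15) is globally Lipschitz in $(\tau^*,Z)$, and Lipschitz in $y$ with constant $C\|Z\|$. By Gronwall's inequality, $V$ is globally Lipschitz in $(\tau^*,z)$, and Lipschitz in $y$ with constant $C\|z\|$. While $x\in\mathcal X$, $\dot y$ is bounded, so (14) gives

$$D^+V\le-\beta aV+C(1+\|\zeta\|),\qquad D^+\|\zeta\|\le-a\|\zeta\|+C_1aV+C(1+\|\zeta\|).$$

Let $U=V+\beta\|\zeta\|/(2C_1)$ and $3\beta_1=\min\{\beta/2,1\}$. Then

$$D^+U\le-3\beta_1aU+C_2(1+U).$$

Take $\sigma_*=2\beta_1$ and $a(t_0)\ge C_2/\beta_1$, so that $D^+U\le-2\beta_1aU+C_2$. Since $\dot a\le\beta_1a^2$, the function $C_2/(\beta_1a)$ is a supersolution of this inequality. The comparison lemma and (13) give

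$$\|\tilde d(t)\|\le K\Big(\|\tilde d(t_0)\|\,e^{-2\beta_1\int_{t_0}^ta}+\frac1{a(t)}\Big).\tag{18}$$

Integrating $\dot a/a\le\beta_1a$ shows that the exponential is at most $a(t_0)/a(t)$, which gives (7).

Substituting (18) into (6) gives $V_0\le\frac12+C(R+1)/a(t_0)$. For large $a(t_0)$ this is less than one. Hence $x$ never reaches $\partial\mathcal X$, $\hat d$ stays bounded, and the solution is global.

(ii) Here $d$ is affine in $w$, with a coefficient that depends only on $y$. The bracket in (9) therefore equals $E(y)\zeta$ for a continuous matrix $E$. By (12), $N^\top E=AN^\top$. Since $N^\top$ is onto, every eigenvalue of $A$ is an eigenvalue of $E$. With $\chi=x-x_e$, and since $d^*$ does not depend on $t$,

$$\dot\zeta=-aE(y)\zeta+O(\|\chi\|+\|\zeta\|),\qquad \dot\chi=O(\|\chi\|+\|\zeta\|).$$

Choose $\gamma>0$ so that $T=-E(y_e)-\gamma I$ has an eigenvalue with positive real part and none on the imaginary axis. Lyapunov equations on its stable and unstable subspaces give a symmetric $Y$ that has a positive eigenvalue and satisfies $T^\top Y+YT\ge2I$. For small $\varrho$ and $\|\chi\|\le\varrho$, it follows that

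$$-(E^\top Y+YE)\ge2\gamma Y+I.$$

Let $\Omega=\zeta^\top Y\zeta-\|\chi\|^2$. Where $\Omega>0$ we have $\|\chi\|\le C\|\zeta\|$, and hence

$$\dot\Omega\ge2\gamma a\Omega+(a-C_3)\|\zeta\|^2.$$

Take $a^*=C_3$ and a time $t_1$ with $a(t_1)>a^*$. A solution with $\Omega(t_1)>0$ that stays in the ball has $\Omega(t)\ge\Omega(t_1)\exp(2\gamma\int_{t_1}^ta)$. By (13), $\tilde d$ then grows as claimed. Such solutions start arbitrarily near the equilibrium, because the flow from $t_0$ to $t_1$ is a local homeomorphism that fixes it. ∎

The next lemma is the main step. It uses a Popov multiplier, a classical tool that also applies to gradient nonlinearities [15]. We need two published results.

*Wielandt's inequality* [16, Sec. 7.4]. If $P>0$ has condition number at most $\kappa$ and $v_1^{\mathsf H}Pv_2=0$, then

$$|v_1^{\mathsf H}v_2|\le r\|v_1\|\|v_2\|,\qquad r=\frac{\kappa-1}{\kappa+1}.$$

*Strict Kalman–Yakubovich–Popov (KYP) lemma* [17]. Let $\mathsf A,\mathsf B$ be real, with no eigenvalue of $\mathsf A$ on the imaginary axis. Let $\mathcal F(z,u)$ be a Hermitian form with a real matrix. Suppose it is positive at every nonzero complex pair for which $z=0$ or $i\omega z=\mathsf Az+\mathsf Bu$ with $\omega\in\mathbb R$. Then the real form $\mathcal F(z,u)-2z^\top P(\mathsf Az+\mathsf Bu)$ is positive definite for some real symmetric $P$.

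**Lemma 3.2.** Let $P_1,P_2>0$ with $\kappa(P_1,P_2)\le\kappa$. Let $P_2G$ be symmetric, and let $G$ have positive eigenvalues with ratios at most $\rho$. Suppose that

$$\epsilon\delta<\frac{2\sqrt\kappa}{1+\kappa}.\tag{19}$$

Then there are $K_1,\beta>0$ such that (17) holds for $dZ/ds=-Gf(Z)$ whenever $f$ is $C^1$, $f(0)=0$, $P_1Df$ is symmetric, and $\lambda P_1\le P_1Df\le P_1$. The constants can be chosen to serve all $(G,P_1,\lambda)$ near the given triple.

**Proof:** Change coordinates by $P_1^{1/2}$, so that $P_1=I$. Then $f=\nabla\Phi$ with $\Phi(0)=0$. Multiplying $f$ and $G$ by positive constants only rescales $s$. We may therefore assume that

$$(1-\epsilon)I\le Df\le(1+\epsilon)I,\qquad \operatorname{spec}G\subset[1-\delta,1+\delta].$$

Condition (19) is equivalent to $r^2<1-\epsilon^2\delta^2$. Define

$$\eta=\frac{\epsilon^2}{1-\epsilon^2},\qquad \mathcal F(z,v)=\|v-z\|^2-\epsilon^2\|z\|^2+2\eta\operatorname{Re}(v^{\mathsf H}Gv).$$

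We claim that

$$\mathcal F(i\nu Gv,v)>0\quad\text{for all }\nu\in\mathbb R\text{ and }v\in\mathbb C^m\setminus\{0\}.\tag{20}$$

*Step 1: reduction to two dimensions.* Compress $G$ to $\operatorname{span}\{v,Gv\}$ by the $P_2$-orthogonal projection. The compression is $P_2$-self-adjoint, has spectrum in $[1-\delta,1+\delta]$, and maps $v$ to $Gv$. Hence

$$v=v_1+v_2,\qquad Gv=g_1v_1+g_2v_2,\qquad v_1^{\mathsf H}P_2v_2=0,$$

with $1-\delta\le g_1\le g_2\le1+\delta$. If the span is a line, take $v_2=0$ and $g_2=g_1$. Put $X=(1-\epsilon^2)\nu^2$. Expanding gives

$$\mathcal F(i\nu Gv,v)=\sum_{j,k=1}^2\pi_{jk}\,v_j^{\mathsf H}v_k,\qquad \pi_{jk}=1+\eta(g_j+g_k)+Xg_jg_k+i\nu(g_j-g_k).$$

By Wielandt's inequality, this is at least

$$\pi_{11}\|v_1\|^2+\pi_{22}\|v_2\|^2-2r|\pi_{12}|\,\|v_1\|\|v_2\|.$$

All $\pi_{jk}$ have positive real part. Since $r^2<1-\epsilon^2\delta^2$, (20) follows once we prove

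$$\pi_{11}\pi_{22}\ge(1-\epsilon^2\delta^2)|\pi_{12}|^2.\tag{21}$$

*Step 2: proof of (21).* The case $g_1=g_2$ is immediate, so let $g_1<g_2$. Direct expansion gives

$$|\pi_{12}|^2-\pi_{11}\pi_{22}=(g_2-g_1)^2(\eta^2+\epsilon^2\nu^2).\tag{22}$$

Write $\pi(g)=1+2\eta g+Xg^2$, so that $\pi_{jj}=\pi(g_j)$. The logarithm of $\pi(g_1)\pi(g_2)/(g_2-g_1)^2$ has partial derivatives

$$\frac{2\operatorname{Re}\pi_{12}}{\pi(g_1)(g_2-g_1)}>0\ \text{ in }g_1,\qquad -\frac{2\operatorname{Re}\pi_{12}}{\pi(g_2)(g_2-g_1)}<0\ \text{ in }g_2.$$

Therefore

$$\frac{\pi_{11}\pi_{22}}{(g_2-g_1)^2}\ge\frac{\pi(1-\delta)\pi(1+\delta)}{4\delta^2}.\tag{23}$$

With $p=1-\delta^2$, we have the identity

$$\pi(1-\delta)\pi(1+\delta)=(1-pX)^2+4(1+\eta p)(\eta+X).\tag{24}$$

Our choice of $\eta$ gives

$$1+\eta p=\frac{1-\epsilon^2\delta^2}{1-\epsilon^2},\qquad \epsilon^2(\eta+X)=(1-\epsilon^2)(\eta^2+\epsilon^2\nu^2).$$

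Dropping the square in (24) and using (23) and (22), we obtain

$$\epsilon^2\delta^2\,\pi_{11}\pi_{22}\ge(1-\epsilon^2\delta^2)\big(|\pi_{12}|^2-\pi_{11}\pi_{22}\big).$$

This rearranges to (21).

*Step 3: a Lyapunov function.* Apply the KYP lemma with $\mathsf A=\mathsf B=-G$ and $u=v-z$. The frequency constraint becomes $i\omega z=-Gv$. For $\omega\ne0$, positivity is (20) with $\nu=1/\omega$. For $z=0$, it is (20) with $\nu=0$. For $\omega=0$, we have $v=0$ and $\mathcal F=(1-\epsilon^2)\|z\|^2$. Hence there are a symmetric $P$ and $\gamma_0>0$ such that, for real $z,v$,

$$\mathcal F(z,v)+2z^\top PGv\ge\gamma_0(\|z\|^2+\|v\|^2).\tag{25}$$

Let $V_1(Z)=Z^\top PZ+2\eta\Phi(Z)$. Taking $v=f(Z)$ in (25) gives

$$\frac{dV_1}{ds}\le\|f(Z)-Z\|^2-\epsilon^2\|Z\|^2-\gamma_0\|Z\|^2\le-\gamma_0\|Z\|^2.$$

Apply this first to $f(Z)=(1-\epsilon)Z$, whose solutions tend to zero. Integrating over $s\ge0$ shows that

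$$P+\eta(1-\epsilon)I>0.\tag{26}$$

For every admissible $f$, we have $(1-\epsilon)\|Z\|^2\le2\Phi(Z)\le(1+\epsilon)\|Z\|^2$. Thus $V_1$ lies between two fixed positive multiples of $\|Z\|^2$, and (17) follows. With $P$ and $\eta$ fixed and $\gamma_0$ halved, (25) and (26) persist under small changes of $(G,P_1,\lambda)$. This proves the last assertion. ∎

We now state the main theorem.

**Theorem 3.1.** Consider the observer of [4], that is, (8) with $\Gamma=H_0$, and the control (4).

(i) Let Assumptions 2.1–2.3 hold, and let $\kappa(H_0,Q)\le\kappa$ on $\mathcal Y$. The closed loop has predefined convergence if

$$\boxed{\ \frac{\rho-1}{\rho+1}\cdot\frac{1-\lambda}{1+\lambda}<\frac{2\sqrt\kappa}{1+\kappa}\ }\tag{27}$$

(ii) For every $(\rho,\lambda,\kappa)$ satisfying the reverse strict inequality, there are a robot and a standing task that meet the other hypotheses of (i) and are unstable at high gain. The robot has two legs, the payload is a point mass, and the fault is linear and affects one leg.

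**Proof:** For (i), apply Lemma 3.2 at each $y\in\mathcal Y$ with $P_1=Q^{-1}$, $P_2=H_0^{-1}$ and $G=H_0H^{-1}$. The eigenvalues of $G$ lie in $[1/\rho,1]$, and (11) gives the hypothesis on $f$ for every $\tau^*$. Compactness of $\mathcal Y$ makes the constants uniform, so Lemma 3.1(i) applies. The robot in (ii) is constructed in Section IV-A. ∎

**Remark 3.1.** The left side of (27) vanishes if $\rho=1$ or $\lambda=1$. Thus any payload alone, or any fault alone, is tolerated. Condition (27) also reads $\epsilon^2\delta^2+r^2<1$. Setting $\delta=1$ gives Strang's condition [13] under which $P_1P_2+P_2P_1>0$ for positive definite matrices with condition numbers $1/\lambda$ and $\kappa$.

Theorem 3.1 is sharp over a class of robots. When one joint is faulty, as in the experiment of [4], each individual robot has an exact threshold. Let $b$ be column $j$ of $B$, let $k^\top$ be row $j$ of $B^\#$, and put

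$$\theta=k^\top b,\qquad \ell=\|b\|_{H_0^{-1}}\|k\|_{H_0}.$$

Since $\theta=W_{jj}b^\top Q^{-1}b$ and $W_{jj}bb^\top\le Q$, we have $0<\theta\le1$. The Cauchy–Schwarz inequality gives $\theta\le\ell$.

**Theorem 3.2.** Let $\Gamma=H_0$, let Assumptions 2.1–2.3 hold, and suppose that $\phi_i(\tau_i)=\tau_i$ for $i\ne j$.

(i) The closed loop has predefined convergence if, on $\mathcal Y$,

$$(1-\lambda)(\theta+\delta\ell)<2.\tag{28}$$

(ii) Suppose the reverse strict inequality holds at the posture $y_e$ of a standing task. Then the fault $\phi_j(\tau_j)=\lambda\tau_j$ and some rank-one increment $H-H_0$ allowed by Assumption 2.2 make the task unstable at high gain.

**Proof:** (i) Define the projection $\Pi=bk^\top/\theta$, and put

$$P_1=\Pi^\top H_0^{-1}\Pi+(I-\Pi)^\top H_0^{-1}(I-\Pi),\qquad P_2=H_0^{-1}.$$

Then $\Pi$ is $P_1$-orthogonal, and $Df=I-(1-\phi_j')\theta\Pi$. So $f$ meets the hypothesis of Lemma 3.2 with $\lambda$ replaced by $1-(1-\lambda)\theta$.

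In the $P_2$ inner product, the hyperplane $\ker\Pi$ has normal $H_0k$. The cosine of the angle between this normal and $b$ is $\theta/\ell$. The cosine between $b$ and any vector of $\ker\Pi$ is therefore at most $r_j=(1-\theta^2/\ell^2)^{1/2}$ in modulus. It follows that

$$(1-r_j)P_1\le P_2\le(1+r_j)P_1.$$

For $\kappa=(1+r_j)/(1-r_j)$, condition (19) becomes

$$\frac{(1-\lambda)\theta}{2-(1-\lambda)\theta}\,\delta<\frac\theta\ell,$$

which is (28). All these data are continuous in $y$. Lemma 3.2, compactness and Lemma 3.1(i) give the result.

(ii) If $\ell=\theta$, then (28) holds automatically. Hence $\ell>\theta$ at $y_e$. Make a linear change of $y$ so that $H_0(y_e)=I$. This preserves $\theta$, $\ell$ and the spectrum of $A$, and now $b$ and $k$ are linearly independent at $y_e$.

Let $u$ be the unit vector along $b/\|b\|-k/\|k\|$ at $y_e$. Then $(u^\top b)(u^\top k)=(\theta-\ell)/2$. The inertia

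$$H=H_0+(\rho-1)\,uu^\top/\|u\|_{H_0^{-1}}^2$$

satisfies Assumption 2.2. At $y_e$,

$$A=\Big(I-\frac{2\delta}{1+\delta}uu^\top\Big)\big(I-(1-\lambda)bk^\top\big).$$

The plane spanned by $b$ and $k$ is invariant under $A$. The trace of $A$ on this plane is

$$\frac{2-(1-\lambda)(\theta+\delta\ell)}{1+\delta}<0.$$

Lemma 3.1(ii) applies. ∎

**Remark 3.2.** If $B=I$, then $\theta=1$ and $\ell^2=(H_0)_{jj}(H_0^{-1})_{jj}$. This is the inertia at joint $j$ with the other joints locked, divided by the inertia with them free. It is also a diagonal entry of the relative gain array, a known indicator of sensitivity to input uncertainty [18]. Halving the torque of a joint with $\ell\le3$ on $\mathcal Y$ is tolerated under every payload. The worst increment in (ii) need not be realizable by a rigid body attached to the trunk.

The obstruction disappears if the observer gain is matched to the allocation.

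**Theorem 3.3.** Let Assumptions 2.1–2.3 hold.

(i) With the control (4) and $\Gamma=Q$, the closed loop has predefined convergence for every $\rho\ge1$ and $0<\lambda\le1$.

(ii) Let $B^\#$ be any smooth right inverse of $B$, and let $\Gamma$ be any smooth invertible matrix. Consider a standing task. Unless, at $y_e$,

$$\Gamma=BW'B^\top,\qquad B^\#=W'B^\top\Gamma^{-1}\tag{29}$$

for some diagonal $W'\ge0$, there are $H\ge H_0$ and a linear fault $0<\Lambda\le I$ that make the task unstable at high gain.

**Proof:** (i) Apply Lemma 3.2 with $G=QH^{-1}$ and $P_1=P_2=Q^{-1}$, using the eigenvalue ratio of $G$ in place of $\rho$. Here $\kappa=1$, so (19) holds. Conclude as in Theorem 3.1.

(ii) At $y_e$, let $b_j$ be the columns of $B$ and $k_j^\top$ the rows of $B^\#\Gamma$. If every $k_j$ is a nonnegative multiple of $b_j$, then $B^\#\Gamma=W'B^\top$, and multiplying by $B$ gives (29).

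Otherwise, since the $b_j$ are nonzero, there are $j$ and $u$ with $(u^\top b_j)(k_j^\top u)<0$. This number is the limit of

$$\operatorname{tr}A=\operatorname{tr}(H^{-1}B\Lambda B^\#\Gamma)$$

as $H^{-1}\to uu^\top$ and $\Lambda\to e_je_j^\top$, where $e_j$ is the $j$th coordinate vector. So $\operatorname{tr}A<0$ for some $H>0$ and $0<\Lambda<I$. Perturbing $\Lambda$, we may take $B\Lambda B^\#$ invertible, because its determinant is a polynomial in $\Lambda$ equal to one at $I$. Scale $H$ so that $H\ge H_0$ at $y_e$, and extend it by keeping $H-H_0$ constant.

For a linear fault, the derivation of (12)–(13) near $x_e$ and the proof of Lemma 3.1(ii) need only $BB^\#=I$ and the invertibility of $B\Lambda B^\#$. That lemma therefore gives the instability. ∎

**Remark 3.3.** For $B=I$, part (i) uses a diagonal gain, a familiar choice in decentralized designs [5]. Part (ii) shows that this structure is necessary in the family (8). Its cost is that the rates of the nominal frozen system are spread over a factor $\kappa(H_0,Q)$, whereas they are all equal for $\Gamma=H_0$.

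## IV. Example and Comparison

In this section $\Gamma=H_0$. All results are analytic.

### A. A Trunk on Two Legs

A planar trunk of mass $m_t$ and radius of gyration $R_g$ moves in heave $y_1$ and pitch $y_2$. It slides without friction on two vertical telescopic legs at horizontal positions $\pm L$, where $L<R_g$. The leg masses are concentrated in the stationary feet. The leg lengths are $y_1\pm L\tan y_2$. With $W=I$,

$$H_0=m_t\begin{bmatrix}1&0\\0&R_g^2\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\L\sec^2y_2&-L\sec^2y_2\end{bmatrix}.$$

Near $y_2=0$, $\kappa(H_0,Q)=R_g^2\cos^4y_2/L^2\le R_g^2/L^2$.

Let $\tau_0$ command half the trunk weight in each leg, plus proportional–derivative feedback on that leg's length. This exponentially stabilizes a level posture $y_e$ of the nominal robot. A quadratic Lyapunov function and a small sublevel set give a standing task satisfying Assumption 2.3.

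Weaken the leg at $+L$, so that $\Lambda=\operatorname{diag}(\lambda,1)$. Fix a point mass $m_p$ to the trunk at distance $R_g$ from its center, on the side of the *healthy* leg. Then

$$H=H_0+m_p\begin{bmatrix}1&-R_g\cos y_2\\-R_g\cos y_2&R_g^2\end{bmatrix}.$$

The eigenvalues of $H_0^{-1}H$ are $1+(m_p/m_t)(1\pm\cos y_2)$. Assumption 2.2 thus holds with $\rho=1+2m_p/m_t$, for which $\delta=m_p/(m_t+m_p)$. At $y_e$, the matrix $A$ is a positive multiple of

$$\begin{bmatrix}1&\delta/R_g\\ \delta R_g&1\end{bmatrix}\begin{bmatrix}1&-\epsilon/L\\-\epsilon L&1\end{bmatrix}=\begin{bmatrix}1-\epsilon\delta L/R_g&\delta/R_g-\epsilon/L\\ \delta R_g-\epsilon L&1-\epsilon\delta R_g/L\end{bmatrix}.\tag{30}$$

**Proof of Theorem 3.1(ii):** The reverse of (27) forces $\kappa>1$. Choose $R_g/L=\sqrt\kappa$ and $m_p=(\rho-1)m_t/2$. The trace of (30) is

$$2-\epsilon\delta\big(\sqrt\kappa+1/\sqrt\kappa\big)<0,$$

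so Lemma 3.1(ii) applies. ∎

The compensation causes this instability. Without it, each leg still acts as a spring and damper, and for stiff enough legs the loaded, faulty robot has an asymptotically stable rest posture.

### B. Comparison with Fixed-Metric Conditions

A norm, sector or contraction condition of the kind used in [6]–[8], imposed in one metric for all payloads and faults, confines $A(y_e)$ to a convex set of matrices whose eigenvalues have positive real part.

Exchange the weak leg and the side of the load in the example. This reverses the signs of the off-diagonal entries of (30). The mean of the two admissible matrices is a positive multiple of

$$\operatorname{diag}\big(1-\epsilon\delta/\sqrt\kappa,\ 1-\epsilon\delta\sqrt\kappa\big).$$

Every such condition therefore requires $\epsilon\delta<1/\sqrt\kappa$, whichever metric is used. The true threshold is larger by the factor $2\kappa/(1+\kappa)$.

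For illustration, take $\lambda=1/2$ and $m_p=4.5$ kg, as in the two tests of [4], with $m_t=12$ kg. Then $\rho=7/4$ and $\epsilon\delta=1/11$.

| Statement for the two-legged robot | Range of $R_g/L$ |
|---|---|
| Every payload is tolerated | $\le3+2\sqrt2\approx5.83$ |
| No fixed-metric condition applies for $\rho=7/4$ | $\ge11$ |
| Predefined convergence holds for $\rho=7/4$ | $<11+\sqrt{120}\approx21.95$ |
| The point load gives instability at high gain | $>11+\sqrt{120}$ |

At these levels of load and fault, instability needs a very narrow stance. The figures describe the planar model and not the quadruped tested in [4].

## V. Conclusion

In a fully actuated stance with fixed contacts and a suitably large gain, the dynamic-gain observer tolerates any payload alone and any partial torque loss alone. Their combination is governed by (27) over the class of robots, and by (28) for a given robot with one faulty joint. Matching the observer gain to the allocation removes the restriction. We have not decided the cases of equality in the thresholds. Underactuated phases, impacts, and the exact threshold of a given robot with several faulty joints are left for further work.
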